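\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\sc Proof }}{\hfill$\Box$\par\medskip}

\newcommand{\MMAm}{MMA$^-$}
\newcommand{\Var}{\mathit{Var}}

\title{A note on occur-check, without infinite terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent proved that if some run of the Martelli-Montanari unification
algorithm on an equation set does not halt on the occur-check, then every run
of Colmerauer's algorithm, which has no occur-check, terminates on this set
with a correct result. We give a short, self-contained proof of this theorem.
The earlier proofs rest on solving cyclic equations in infinite terms. Here no
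such solution is needed. Its role is taken by an observation about a shortest
chain of replacements between two finite terms. The termination argument is
simplified too.
\end{abstract}

\section{Introduction}

Prolog omits the occur-check, so its unification may succeed on terms that have
no unifier. The classical condition under which this does no harm is NSTO (not
subject to occur-check) \cite{DFT91}. It requires {\em all} runs of the
nondeterministic Martelli-Montanari algorithm to avoid halting on the
occur-check. Drabent showed that {\em one} such run is enough
(\cite[Theorem 11]{Dra22}, \cite[Theorem 14]{Dra21b}), and called the weaker
condition WNSTO. In his theorem, unification without the occur-check is modelled
by an algorithm of Colmerauer \cite{Col82}.

The difficulty is to exclude that Colmerauer's algorithm succeeds, with cyclic
equations like $X\doteq f(X)$, while the other algorithm finds a clash of
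function symbols. Drabent does this by extending terms, substitutions and
solutions to infinite terms, and showing that the cyclic equations then have a
solution. The solution is obtained from a theorem of Courcelle \cite{Cou83}, or
is constructed as a limit of finite approximations.

In this note we do not solve the cyclic equations. We only use them to replace
equals by equals, and observe that a shortest chain of replacements between two
non-variable terms does not pass through a variable. Hence it does not touch
the principal function symbol, and no clash can be derived. This gives the
theorem in its full strength, including termination. No result of \cite{Dra22}
is used, nor any result on infinite trees or on confluence.

Section \ref{sec.prel} fixes the notation and Section \ref{sec.main} contains
the proof. Section \ref{sec.final} discusses earlier work and compares the
proofs.

\section{Preliminaries}
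\label{sec.prel}

The notation follows \cite{Apt97,Dra22}. All terms and all equation sets are
finite. Each function symbol has a fixed arity, which is $0$ for constants.
Atoms and tuples are treated as terms. $\Var(t)$ is the set of variables of a
term $t$, and $|t|$ is the number of occurrences of symbols (variables
included) in $t$. A substitution $\theta$ is a {\em unifier} of an equation set
$E$ if $s\theta=t\theta$ for each $s\doteq t$ in $E$. As usual, mgu stands for
most general unifier.

The Martelli-Montanari algorithm (MMA) \cite{MM82,Apt97} repeatedly selects an
equation of the current set, and performs the matching action below.
\begin{center}
\begin{tabular}{@{}lll@{}}
(1) & $f(s_1,\ldots,s_n)\doteq f(t_1,\ldots,t_n)$
    & replace it by $s_1\doteq t_1,\ldots,s_n\doteq t_n$\\
(2) & $f(s_1,\ldots,s_n)\doteq g(t_1,\ldots,t_m)$, \ $f\neq g$ & fail\\
(3) & $X\doteq X$ & remove it\\
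(4) & $t\doteq X$, \ $t$ not a variable & replace it by $X\doteq t$\\
(5) & $X\doteq t$, \ $X\notin\Var(t)$, \ $X$ occurs elsewhere
    & apply $\{X/t\}$ to the other equations\\
(6) & $X\doteq t$, \ $X\in\Var(t)$, \ $X\neq t$ & fail
\end{tabular}
\end{center}
A {\em run} continues until it {\em fails}, or until no action applies. In the
latter case it {\em succeeds}. Every run of MMA is finite \cite{Apt97}. A
successful one ends in a {\em solved form}, that is, a set
$\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ where the $X_i$ are distinct variables
not occurring in $t_1,\ldots,t_n$. Such a set has the mgu
$\{X_1/t_1,\ldots,X_n/t_n\}$.

\section{Skipping the occur-check}
\label{sec.main}

We first recall Colmerauer's algorithm and show that it terminates (Section
\ref{sec.alg}). Then we introduce a property of equation sets which both
algorithms preserve (Section \ref{sec.cons}), and derive the theorem (Section
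\ref{sec.wnsto}).

\subsection{The algorithm and its termination}
\label{sec.alg}

\begin{definition}[\cite{Col82,Dra22}]\rm
Algorithm {\bf MMA}$^-$ consists of actions (1)--(4) together with
\begin{center}
\begin{tabular}{@{}lp{.47\textwidth}l@{}}
(5a) & $X\doteq Y$, \ $X,Y$ distinct variables,\newline
       $X$ occurs elsewhere
     & apply $\{X/Y\}$ to the other equations\\[1ex]
(5b) & $X\doteq t$ and $X\doteq u$, \ $|t|\leq|u|$,\newline
       $t,u$ distinct non-variable terms
     & replace $X\doteq u$ by $t\doteq u$
\end{tabular}
\end{center}
A set $\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is in a {\bf semi-solved form}
if the $X_i$ are distinct variables and, whenever $t_i$ is a variable, $X_i$
has just one occurrence in the set.
\end{definition}

A successful run of \MMAm\ ends in a semi-solved form. Indeed, the left hand
sides are variables, as (1), (2), (4) do not apply. The condition on variable
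right hand sides holds, as (3), (5a) do not apply. The left hand sides are then
distinct, as (5b) does not apply.

\begin{lemma}
\label{lemma.term}
Every run of \MMAm\ is finite.
\end{lemma}
\begin{proof}
After (5a) is performed on $X\doteq Y$, the only occurrence of $X$ is the left
hand side of an equation between variables. This remains so, since such an
equation cannot be selected, and actions on other equations can only change its
right hand side to another variable. Thus (5a) is performed at most once for
each variable of the input.

Let $v(t)$ be $1$ if $t$ is a variable, and $0$ otherwise. Give an equation the
weight
\[
  w(s\doteq t)\;=\;4\max(|s|,|t|)+2v(t)+v(s),
\]
and let $k>1$ exceed all the arities in the input. Each of (1), (3), (4), (5b)
replaces one equation by fewer than $k$ lighter ones: (1) lowers the maximum,
(3) adds no equation, and (4) and (5b) lower the weight by $1$. So after the
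last (5a), if any, every step decreases the natural number
$\sum_{e\in E}k^{w(e)}$, where $E$ is the current set.
\end{proof}

\subsection{Consistent equation sets}
\label{sec.cons}

\begin{definition}\rm
An equivalence relation $\sim$ on terms is {\bf free} if, for any two
non-variable terms,
\[
  f(s_1,\ldots,s_n)\sim g(t_1,\ldots,t_m)
  \quad\mbox{iff}\quad
  f=g \mbox{ and } s_i\sim t_i \mbox{ for } i=1,\ldots,n.
  \tag{$*$}
\]
It {\bf satisfies} an equation set $E$ if $s\sim t$ for each $s\doteq t$ in
$E$. The set $E$ is {\bf consistent} if some free equivalence satisfies it.
\end{definition}

For any substitution $\theta$, the relation $s\theta=t\theta$ is a free
equivalence. It satisfies $E$ iff $\theta$ is a unifier of $E$. So unifiable
sets are consistent.

\begin{lemma}
\label{lemma.inv}
If an action of MMA or \MMAm\ transforms $E$ into $E'$, then $E$ and $E'$ are
satisfied by the same free equivalences. In particular, they have the same
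unifiers.
\end{lemma}
\begin{proof}
For (1) this is $(*)$. For (3), (4), (5b) it holds for any equivalence
relation. For (5) and (5a), both sets contain the selected equation
$X\doteq t$, and by $(*)$, $X\sim t$ implies $u\sim u\{X/t\}$ for each term
$u$.
\end{proof}

The next lemma is the core of the proof. Its equations may be cyclic.

\begin{lemma}
\label{lemma.chain}
If $X_1,\ldots,X_n$ are distinct variables, then
$F=\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is consistent.
\end{lemma}
\begin{proof}
Write $s\to s'$ if $s'$ is obtained from $s$ by replacing one occurrence of
some $X_i$ by $t_i$. Note that at most one arrow leaves a variable, and that an
arrow leaving a non-variable term keeps its principal symbol and acts within
one argument.

A {\em chain} is a sequence of terms $u_0,\ldots,u_l$ ($l\geq0$) in which each
two neighbours are joined by an arrow, in either direction. Let $s\sim t$ if
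there is a chain from $s$ to $t$. This equivalence satisfies $F$. The ``if''
part of $(*)$ holds, as the arguments can be transformed one after another.

For the ``only if'' part, take a shortest chain between two given non-variable
terms. Suppose that one of its members is a variable, and let $u_p,\ldots,u_q$
be a maximal block of consecutive variables. No arrow leads from a non-variable
term to a variable, so the arrows at both ends of the block point outwards:
\[
  u_{p-1}\leftarrow u_p\ \cdots\ u_q\to u_{q+1}.
\]
Hence $u_{j-1}\leftarrow u_j\to u_{j+1}$ for some variable $u_j$ of the block.
But then $u_{j-1}=u_{j+1}$ and the chain can be shortened, a contradiction.

So each step of the chain keeps the principal symbol and acts within one
argument. Thus the two ends have the same principal symbol, and their
corresponding arguments are related by $\sim$.
\end{proof}

\subsection{Soundness under WNSTO}
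\label{sec.wnsto}

The following notions are from \cite{Dra22}. A run of MMA is {\em occur-check
free} if it does not use action (6), and $E$ is {\bf WNSTO} if MMA has such a
run on $E$. A run of \MMAm\ on $E$ is {\bf correct} if either $E$ is not
unifiable and the run fails, or $E$ is unifiable and the run ends in a
unifiable set in a semi-solved form. \MMAm\ is {\bf sound} for $E$ if each of
its runs on $E$ is correct.

\begin{theorem}[Drabent]
\label{th.main}
If MMA has an occur-check free run on an equation set $E$, then \MMAm\ is sound
for $E$.
\end{theorem}
\begin{proof}
Let $R_1$ be an occur-check free run of MMA on $E$, and $R_2$ any run of \MMAm\
on $E$. The latter is finite by Lemma \ref{lemma.term}. Consider the last set
of either run. If the run succeeds, this set is consistent by Lemma
\ref{lemma.chain}. If the run fails, it does so by action (2), and the set is
inconsistent by $(*)$. So by Lemma \ref{lemma.inv}, each of the two runs
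succeeds iff $E$ is consistent.

If $E$ is inconsistent, then it is not unifiable, and $R_2$ fails. If $E$ is
consistent, then $R_1$ ends in a solved form, and $R_2$ in a semi-solved form
$F$. The solved form has a unifier, which by Lemma \ref{lemma.inv} is also a
unifier of $E$ and of $F$. In both cases $R_2$ is correct.
\end{proof}

\begin{remark}\rm
In \cite{Dra22}, correctness of a successful run is also expressed by saying
that iterating action (5) on its result $F$ yields an mgu of $E$. This follows
from the form used above. Applied to a semi-solved form, action (5) changes no
left hand side, turns no non-variable term into a variable, and copies no left
hand side that occurs only once. So the set remains semi-solved, and (1)--(4)
never apply. By Lemma \ref{lemma.inv} it remains unifiable, so (6) never
applies. The iteration is thus a successful run of MMA. Its solved form has the
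same unifiers as $E$, and hence gives an mgu of $E$.
\end{remark}

The consequence for programs \cite[Corollary 12]{Dra22} is immediate: if all
the unifications available in an SLD-tree are WNSTO, then \MMAm\ is sound for
each of them.

\section{Final remarks}
\label{sec.final}

\subsection{Related work}

Theorem \ref{th.main} is due to Drabent, and so is the plan of comparing the
two runs by means of a common invariant. A first version \cite{Dra21a} deals
with the terminating runs of a different algorithm. The present statement
appears in \cite{Dra21b}, where solvability of semi-solved forms in infinite
terms is derived from \cite[Theorem 4.3.1]{Cou83}. The report \cite{Dra22} adds
a direct construction of the solution. All three proofs employ infinite terms,
and we know of no other proof. For unification of rational terms in its own
right, see \cite{Col82,Iwa18}.

The ingredients of our proof have a long history. Condition $(*)$ expresses
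Clark's equality axioms \cite{Cla78}, without those that correspond to the
occur-check. Equivalences that are closed under decomposition and contain no
clash underlie graph-based unification algorithms \cite{PW78,BS01}. Closest in
technique is the cyclic unification of Liu, Jouannaud and Ogawa \cite{LJO15},
where the congruence generated by cyclic equations is used in place of infinite
unifiers, in order to prove confluence of rewrite systems. In the theory of
recursive types, decomposition modulo such a congruence is known as
invertibility \cite[Part II]{BDS13}.

So we do not claim the fact stated in Lemma \ref{lemma.chain} as new. It can
also be derived from the Church-Rosser property of non-overlapping rewrite
systems \cite{Ros73}. Our argument is a very special case of the familiar
elimination of peaks. Only peaks at a variable have to be considered, and these
simply cancel.

In Lemma \ref{lemma.term}, the exponential measure based on the larger side of
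an equation is Colmerauer's \cite{Col82}, with the base chosen as in
\cite{Dra22}. We have only built the shape of the equation into the exponent,
and treated (5a) separately. The sum is a numerical form of the multiset
ordering \cite{DM79}.

\subsection{Comments}

Let us compare the proof with the direct one in \cite{Dra22}. That proof
introduces infinite terms, together with substitutions and solutions over them.
To solve a semi-solved form, it first removes the equations between variables.
It then iterates the corresponding substitution, shows by induction that the
iterates agree to increasing depths, defines their limit, and verifies depth by
depth that the limit is a solution. All of this is replaced here by condition
$(*)$ and the shortest chain of Lemma \ref{lemma.chain}. For termination,
\cite{Dra22} uses a separate lemma about a norm, two further counters, and a
lexicographic ordering of triples. Here one weight and a bound on the uses of
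(5a) suffice.

The relation constructed in Lemma \ref{lemma.chain} is not equality of infinite
terms in another notation. For $F=\{X\doteq f(X),\,Y\doteq f(Y)\}$, every
solution in infinite terms gives $X$ and $Y$ the same value. However
$X\not\sim Y$, as the class of $X$ is $\{X,f(X),f(f(X)),\ldots\}$.

The proof also shows what the hypothesis is needed for. On any input $E$, a run
of \MMAm\ succeeds iff $E$ is consistent. Hence \MMAm\ is sound for $E$ exactly
when $E$ is unifiable or inconsistent. An occur-check free run of MMA is a
witness for one of these two cases. Such a witness need not exist: the set
$\{X\doteq f(X),\,X\doteq g(X)\}$ is inconsistent, but the only action of MMA
applicable to it is~(6).

\subsection{Conclusions}

Soundness of \MMAm\ for WNSTO inputs can be proved by reasoning about finite
terms only. Both algorithms preserve consistency and inconsistency, a clash is
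inconsistent, and a set of equations whose left hand sides are distinct
variables is consistent. So two finite runs that do not halt on the occur-check
cannot disagree.

\begin{thebibliography}{Dra21b}

\bibitem[Apt97]{Apt97}
K.~R. Apt.
{\em From Logic Programming to Prolog}.
Prentice Hall, 1997.

\bibitem[BDS13]{BDS13}
H.~Barendregt, W.~Dekkers and R.~Statman.
{\em Lambda Calculus with Types}.
Cambridge University Press, 2013.

\bibitem[BS01]{BS01}
F.~Baader and W.~Snyder.
Unification theory.
In {\em Handbook of Automated Reasoning}, volume~I, chapter~8.
Elsevier and MIT Press, 2001.

\bibitem[Cla78]{Cla78}
K.~L. Clark.
Negation as failure.
In {\em Logic and Data Bases}, pp.\ 293--322. Plenum Press, 1978.

\bibitem[Col82]{Col82}
A.~Colmerauer.
Prolog and infinite trees.
In K.~L. Clark and S.-{\AA}. T\"arnlund, editors, {\em Logic Programming},
pp.\ 231--251. Academic Press, 1982.

\bibitem[Cou83]{Cou83}
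B.~Courcelle.
Fundamental properties of infinite trees.
{\em Theoretical Computer Science} 25, pp.\ 95--169, 1983.

\bibitem[DFT91]{DFT91}
P.~Deransart, G.~Ferrand and M.~T\'eguia.
NSTO programs (not subject to occur-check).
In {\em Logic Programming, Proceedings of the 1991 International Symposium},
pp.\ 533--547. MIT Press, 1991.

\bibitem[DM79]{DM79}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
{\em Communications of the ACM} 22(8), pp.\ 465--476, 1979.

\bibitem[Dra21a]{Dra21a}
W.~Drabent.
SLD-resolution without occur-check, an example.
arXiv:2103.01911, 2021.

\bibitem[Dra21b]{Dra21b}
W.~Drabent.
A note on occur-check.
In {\em ICLP 2021, Technical Communications}, EPTCS, 2021. arXiv:2109.08278.

\bibitem[Dra22]{Dra22}
W.~Drabent.
A note on occur-check (extended report).
arXiv:2204.05379, 2022.

\bibitem[Iwa18]{Iwa18}
M.~Iwami.
On the unification of rational terms.
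{\em Computer Software} 35(4), pp.\ 151--163, 2018.

\bibitem[LJO15]{LJO15}
J.~Liu, J.-P. Jouannaud and M.~Ogawa.
Confluence of layered rewrite systems.
In {\em Computer Science Logic (CSL 2015)}, 2015. arXiv:1509.04699.

\bibitem[MM82]{MM82}
A.~Martelli and U.~Montanari.
An efficient unification algorithm.
{\em ACM Transactions on Programming Languages and Systems} 4(2),
pp.\ 258--282, 1982.

\bibitem[PW78]{PW78}
M.~S. Paterson and M.~N. Wegman.
Linear unification.
{\em Journal of Computer and System Sciences} 16(2), pp.\ 158--167, 1978.

\bibitem[Ros73]{Ros73}
B.~K. Rosen.
Tree-manipulating systems and Church-Rosser theorems.
{\em Journal of the ACM} 20(1), pp.\ 160--187, 1973.

\end{thebibliography}
\end{document}
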